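# Learning Optimal Transport Counterfactuals with Instruments: Global Identification and the Compliance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn counterfactuals of a vector-valued outcome from confounded data, when an instrument is available and each treatment acts on a latent rank through an optimal transport map. There are three obstacles: (i) the scalar identification argument uses an order that vectors lack, (ii) the moment restrictions form a coupled system of Monge–Ampère equations, and (iii) the associated estimation problem is nonconvex. Under two-sided noncompliance, global identification has remained open. We determine, up to a universal constant, how strong the instrument must be. Let $\kappa$ be the condition number of the true transport maps. For a binary treatment, a binary instrument with noncompliance below $1/(5\sqrt\kappa)$ identifies the model among all convex potentials, in every dimension. In every dimension $d\ge2$, identification can fail at noncompliance $C/\sqrt\kappa$, even for linear maps. The scalar identification theorem therefore does not extend to vectors at any fixed compliance rate short of one. Below the threshold, an iteration of ordinary transport problems converges geometrically to the truth. Its sample version attains the minimax rate $n^{-2/d}$ up to a logarithmic factor.

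## 1 Introduction

Counterfactual inference asks what outcome a unit would have had under a treatment it did not receive. In observational data, hidden characteristics of the unit affect both the treatment and the outcome. An instrument, such as a randomized recommendation, supplies variation that is independent of these characteristics.

For scalar outcomes, the instrumental variable (IV) quantile model gives a classical solution. Each potential outcome is an increasing function of a latent rank. For a binary treatment and instrument, the model is identified, under regularity conditions, once compliance exceeds one half at every rank (Chernozhukov and Hansen, 2005; Vuong and Xu, 2017; Nasr-Esfahany et al., 2023).

For vector outcomes, the standard replacement for an increasing function is a Brenier map, that is, the gradient of a convex function. Whether an instrument identifies such maps has not been resolved. Ribeiro et al. (2025) state that the scalar theorem carries over. Kono (2026) proves local identification, and proves global identification when one value of the instrument determines the treatment. For other designs he reports simulations suggesting global identification under additional assumptions.

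The difficulty is a feedback between treatments. The rank distribution of the units receiving one treatment is unknown, and it depends on the ranks assigned to the units receiving the others. We show that solving a transport problem amplifies an error in the rank distribution by at most a factor of order $\sqrt\kappa$. Passing the error to another treatment damps it by the noncompliance rate. We also show that the product of these two factors can be attained.

**Our contributions.** First, we prove global identification under a condition that does not depend on the dimension (Theorem 4.1). The competing potentials need only be convex. The result covers any finite number of treatments, and it covers weak instruments when confounding is correspondingly mild.

Second, we show that the condition has the right order in $\kappa$ (Theorem 4.2). We construct two smooth models with exactly the same observed law, nearly perfect compliance, and different counterfactuals.

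Third, we give a globally convergent algorithm and prove that its sample version is minimax optimal up to a logarithmic factor (Theorem 4.3).

### 1.1 Related Literature

**Counterfactual identification.** Nasr-Esfahany et al. (2023, Theorem 5.2) treat scalar monotone mechanisms under smoothness, positivity, and a nonsingular matrix of treatment probabilities. Theorem 4.2 shows that these hypotheses do not suffice for Brenier maps when $d\ge2$. The extension in Ribeiro et al. (2025, Appendix B.3.2) thus cannot rest on them alone. Braun et al. (2025) assume triangular mechanisms instead. Gunsilius (2023) considers continuous treatments with a monotone first stage. We place no structural restriction on treatment selection.

**Quantile models with instruments.** Vector quantile regression was introduced by Carlier et al. (2016). Its IV version is due to Kono (2026), which is the closest work to ours. An earlier version of that paper obtained local identification from a sufficiently positive association between instrument and treatment. The current version also gives a consistent estimator based on a nonconvex loss.

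For scalar linear models, Kaido and Wüthrich (2021) solve the moment equations by iterating convex subproblems. Our algorithm is a transport analogue of theirs. Chen et al. (2025) control scalar quantile restrictions by weighting them with a function of the instrument, assuming an exact change of measure and a local curvature inequality. Our weights need only be approximate, and the inequality we use is proved globally.

**Stability of optimal transport.** Lemma A.1 is the log-concave form of an inequality of Loeper (2006). Lemma A.2 adapts the Bregman divergence argument behind the stability bounds of Gigli (2011), Hütter and Rigollet (2021), and Manole et al. (2024). Our statistical lower bound is the usual construction for unconfounded transport maps (Hütter and Rigollet, 2021).

### 1.2 Notation

Throughout, $\mu$ is a probability measure on $\mathbb R^d$ with a log-concave density, and $\mathcal U$ is the interior of its support. The main examples are the standard Gaussian and the uniform law on a cube. We write $\|\cdot\|_2$ for the norm of $L^2(\mu)$.

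Every such $\mu$ has a finite Poincaré constant $C_\mu$ (Bobkov, 1999). That is, a locally Lipschitz $h$ with $\nabla h\in L^2(\mu)$ is square integrable and satisfies $\mathrm{Var}_\mu(h)\le C_\mu\|\nabla h\|_2^2$. For bounded $g$ with $\int g\,d\mu=0$, define
$$\|g\|_*=\sup\Big\{\int gh\,d\mu:\ h\text{ locally Lipschitz on }\mathcal U,\ \|\nabla h\|_2\le1\Big\}.$$
This is a norm, and $\|g\|_*\le\sqrt{C_\mu}\|g\|_2$.

Given an absolutely continuous finite measure and another measure of equal mass, an almost everywhere unique gradient of a convex function pushes the first onto the second (Brenier, 1991; McCann, 1995). We call it the Brenier map.

### 1.3 Roadmap

Section 2 sets up the model. Section 3 derives the moment equations and the algorithms. Section 4 states the results, and Section 5 discusses their limits. Appendices A–C contain the proofs.

## 2 Counterfactual Learning with Vector Quantiles

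### 2.1 The model

A *model* consists of an instrument $Z$, a treatment $A\in\{0,\dots,K-1\}$, a latent rank $U$, and convex potentials $\varphi_a:\mathcal U\to\mathbb R$ such that
$$U\sim\mu,\qquad U\perp Z,\qquad Y=q_A(U),\qquad q_a=\nabla\varphi_a .$$
The treatment may depend arbitrarily on $(U,Z)$. The learner knows $\mu$ and observes $(Y,A,Z)$.

The potential outcomes are $Y(a)=q_a(U)$. The counterfactual map from treatment $b$ to treatment $a$ is $q_a\circ q_b^{-1}$. A model is *globally identified* if every model with the same observed law has the same maps $q_a$, $\mu$-almost everywhere.

**Assumption 2.1 (Conditioning).** Each true potential $\varphi_a$ extends to a $1$-strongly convex function on $\mathbb R^d$ with a $\kappa$-Lipschitz gradient.

The lower constant $1$ is a normalization, since rescaling the outcome within a treatment does not affect identification. Competing models are not required to satisfy this assumption.

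### 2.2 Instrument strength

Call an array $(Q_{ab})$ of finite signed measures on $\mathbb R^d$ *$\varepsilon$-admissible* if each $Q_{bb}$ is nonnegative with finite second moment, and there are numbers $\varepsilon_{ab}\ge0$ such that, for every $a$,
$$\sum_bQ_{ab}(\mathbb R^d)=1,\qquad |Q_{ab}|\le\varepsilon_{ab}Q_{bb}\quad(b\ne a),\qquad\sum_{b\ne a}\varepsilon_{ab}\le\varepsilon .$$
We then write $c_{ab}=dQ_{ab}/dQ_{bb}$, choosing versions with $c_{bb}=1$ and $|c_{ab}|\le\varepsilon_{ab}$ everywhere.

**Assumption 2.2 (Instrument Strength).** There are bounded functions $w_a$ with $\mathbb E[w_a(Z)]=1$ for which the array
$$Q_{ab}(B)=\mathbb E\big[w_a(Z)\mathbf 1\{A=b,\ Y\in B\}\big]$$
is $\varepsilon$-admissible.

This is a condition on the observed law. To interpret it, let
$$\omega_{ab}(u)=\mathbb E[w_a(Z)\mathbf 1\{A=b\}\mid U=u],$$
so that $\sum_b\omega_{ab}=1$. When $K=2$ and $|\omega_{01}|,|\omega_{10}|\le\eta<1$, the assumption holds with $\varepsilon=\eta/(1-\eta)$.

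### 2.3 Motivating Examples

**Trials with two-sided noncompliance.** Let $Z\in\{0,1\}$ be the assigned treatment, and suppose $\mathbb P(A\ne Z\mid U,Z)\le\eta$. Taking $w_a=\mathbf 1\{Z=a\}/\mathbb P(Z=a)$ gives $\varepsilon=\eta/(1-\eta)$.

**Weak encouragement with mild confounding.** Let $A$ and $Z$ be binary, and suppose $|\mathbb P(A=1\mid U,Z=z)-p_z|\le\tau$ for some $0\le p_0<p_1\le1$. Let the values of $w_a(z)\mathbb P(Z=z)$ at $z=0,1$ be
$$\frac{(p_1,\,-p_0)}{p_1-p_0}\quad\text{for }a=0,\qquad\frac{(p_1-1,\,1-p_0)}{p_1-p_0}\quad\text{for }a=1 .$$
Then we may take $\eta=2\tau/(p_1-p_0)$, so high compliance is not required.

## 3 Iterated Transport Algorithms

### 3.1 Moment Equations

Independence of the rank and the instrument yields a fixed-point equation for the weighted rank densities.

**Lemma 3.1 (Moment Equations).** Suppose Assumptions 2.1 and 2.2 hold with $\varepsilon\le1/4$. Consider any model that generates the observed law, with maps $q'_a$ and rank $U'$. Let $g_b(u)=\mathbb E[w_b(Z)\mathbf 1\{A=b\}\mid U'=u]$. Then $q'_b$ is the Brenier map from $g_b\mu$ to $Q_{bb}$, and almost everywhere
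$$\mathbb E[w_a(Z)\mathbf 1\{A=b\}\mid U'=u]=c_{ab}(q'_b(u))\,g_b(u),\tag{1}$$
$$g_a=1-\sum_{b\ne a}c_{ab}(q'_b)\,g_b,\qquad\frac23\le g_a\le\frac1{1-\varepsilon}.\tag{2}$$

*Proof.* The argument is in §A.1.

### 3.2 Two Algorithms

The first algorithm iterates (2). It assigns ranks within each treatment, and then gives each treatment the part of $\mu$ that the others leave over.

> **Algorithm 1 (Iterated Transport).**
> *Input:* a $1/4$-admissible array $Q$.
>
> Set $g_a^{(0)}\equiv Q_{aa}(\mathbb R^d)$. For $t=0,1,\dots$:
>
> (i) For each $a$, let $q_a^{(t)}$ be the Brenier map from $g_a^{(t)}\mu$ to $Q_{aa}$.
>
> (ii) For each $a$, set $g_a^{(t+1)}=1-\sum_{b\ne a}c_{ab}(q_b^{(t)})\,g_b^{(t)}$.

Call $g=(g_a)$ *feasible* if $2/3\le g_a\le4/3$ and $\int g_a\,d\mu=Q_{aa}(\mathbb R^d)$ for all $a$. The initial point is feasible because $|Q_{aa}(\mathbb R^d)-1|\le\frac14\max_bQ_{bb}(\mathbb R^d)$. Admissibility shows that step (ii) preserves both the bounds and the masses. Hence the algorithm is well defined.

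Raw empirical measures are not admissible, so the sample version first groups nearby outcomes.

> **Algorithm 2 (Iterated Transport from Samples).**
> *Input:* two independent samples of size $n$, weights $w_a$, a radius $\delta$, and an iteration count $t$.
>
> (i) For each $b$, take a maximal $\delta$-separated subset $\mathcal N_b$ of the first-sample outcomes with $A=b$. Let $p_b(y)$ be the point of $\mathcal N_b$ nearest to $y$, with a fixed rule for ties.
>
> (ii) From the second sample, form for $j\in\mathcal N_b$
> $$\widehat Q_{ab}(\{j\})=\frac{\sum_iw_a(Z_i)\mathbf 1\{A_i=b,\ p_b(Y_i)=j\}}{\sum_iw_a(Z_i)} .$$
>
> (iii) Run Algorithm 1 on $\widehat Q$, and return $\hat q_a=q_a^{(t)}$.
>
> (iv) For a new unit with $(A,Y)=(b,y)$, draw $V$ from $g_b^{(t)}\mu$ conditioned on $\hat q_b(V)=p_b(y)$. Predict $\widehat Y(a)=\hat q_a(V)$.

All outputs are set to zero if some $\mathcal N_b$ is empty, if a denominator or a diagonal weight is not positive, or if $\widehat Q$ is not $1/4$-admissible. Each transport step has a finitely supported target, so its dual is a convex problem in at most $n$ variables.

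## 4 Theoretical Results

### 4.1 Global Identification

**Theorem 4.1 (Identification and Global Convergence).** Suppose Assumptions 2.1 and 2.2 hold, and
$$\rho:=4\varepsilon\sqrt\kappa<1 .$$

(i) The model is globally identified.

(ii) Algorithm 1, run on the population array, satisfies $\|q_a^{(t)}-q_a\|_2\le\kappa\sqrt{C_\mu}\,\rho^t$ for all $a$ and $t$.

*Proof.* The argument is in §A.3.

In a binary trial the condition holds whenever $\eta<1/(5\sqrt\kappa)$. We have $C_\mu=1$ for the standard Gaussian and $C_\mu=\pi^{-2}$ for the unit cube. In both cases the convergence bound is also independent of the dimension.

### 4.2 Failure above the Threshold

The scalar theory does not involve $\kappa$. The next theorem shows that in higher dimensions it must.

**Theorem 4.2 (Non-Identification).** There is a universal constant $C$ with the following property. Let $d\ge2$, let $\kappa\ge C$, and let $\mu$ be uniform on $(0,1)^d$. There are two models with binary $A$ and $Z$ such that:

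(i) both satisfy Assumption 2.1 and $0<\mathbb P(A\ne Z\mid U,Z)\le C/\sqrt\kappa$;

(ii) both have $C^3$ maps and $C^2$ treatment probabilities, and the maps of the first are linear;

(iii) they generate the same law of $(Y,A,Z)$;

(iv) they have different laws of $Y(0)$ and different counterfactual maps.

*Proof.* The construction is in Appendix B.

Thus, on the cube in any dimension $d\ge2$, the largest noncompliance rate that guarantees identification is of order $\kappa^{-1/2}$.

### 4.3 Finite-Sample Error

**Theorem 4.3 (Minimax Rate).** Let $d\ge2$ and $n\ge3$, and let $\mu$ be uniform on $(0,1)^d$.

(i) Suppose the conditions of Theorem 4.1 hold, and $|w_a|\le W$ and $|Y|\le W$. There are constants $L,C$, depending only on $(d,K,\kappa,\varepsilon,W)$, such that Algorithm 2 with $\delta=L(\log n/n)^{1/d}$ satisfies, for every $a$,
$$\mathbb E\|\hat q_a-q_a\|_2^2+\mathbb E|\widehat Y(a)-Y(a)|^2\le C\Big[\Big(\frac{\log n}{n}\Big)^{2/d}+\Big(\frac{1+\rho}{2}\Big)^{2t}\Big].$$

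(ii) If $\kappa>1$, every estimator has $\sup\mathbb E\|\hat q_0-q_0\|_2^2\ge c(d,\kappa)\,n^{-2/d}$ with $c(d,\kappa)>0$. The supremum is over models satisfying Assumption 2.1 with $A=Z$ uniformly distributed and $|Y|\le\kappa\sqrt d$.

*Proof.* The argument is in Appendix C.

Below the threshold, confounding therefore costs at most a logarithmic factor in the rate, and $O(\log n)$ iterations suffice. No continuity of the treatment probabilities is needed.

## 5 Discussion

An instrument identifies optimal transport counterfactuals when its strength compensates for the anisotropy of the maps, and $\kappa^{-1/2}$ is the correct order of the threshold. Theorem 4.1 uses only that the realized rank has law $\mu$ and is independent of $Z$. It therefore also identifies the maps $q_a$ under the rank similarity assumption of Kono (2026).

We have not determined the exact constant in the threshold, or the size of the identified set above it. Theorems 4.2 and 4.3 are proved for the uniform reference measure, and our analysis treats each transport problem as solved exactly.

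## A Proof of Global Identification

### A.1 Proof of Lemma 3.1

The true maps are bi-Lipschitz, so the law of $Y$ is absolutely continuous. On $\{A=b\}$, the rank $U'$ lies in the subdifferential at $Y$ of the convex conjugate of $\varphi'_b$. Outside a Lebesgue-null set, this subdifferential has at most one point. Hence $U'=r_A(Y)$ almost surely, for some Borel maps $r_b$.

For a Borel set $B$, it follows that
$$\mathbb E[w_a(Z)\mathbf 1\{A=b,U'\in B\}]=\int_{r_b^{-1}(B)}c_{ab}\,dQ_{bb}=\mathbb E[c_{ab}(Y)w_b(Z)\mathbf 1\{A=b,U'\in B\}].$$
The last expression equals $\int_Bc_{ab}(q'_b)g_b\,d\mu$, which proves (1). Taking $a=b$ shows that $g_b\ge0$. By definition, $q'_b$ pushes $g_b\mu$ onto $Q_{bb}$, so it is the Brenier map.

Sum (1) over $b$ and use $\mathbb E[w_a(Z)\mid U']=1$ to obtain the equation in (2). It implies $|g_a-1|\le\varepsilon\max_bg_b$ pointwise. Hence $\max_bg_b\le1/(1-\varepsilon)$ and $g_a\ge1-\varepsilon/(1-\varepsilon)\ge2/3$. ∎

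### A.2 Supporting Lemmas

The first lemma converts a displacement of ranks into an error in their density.

**Lemma A.1 (From Displacements to Densities).** Let $0\le f_0,f_1\le M$, and let $\gamma$ be a finite measure with marginals $f_0\mu$ and $f_1\mu$. Then
$$\|f_1-f_0\|_*^2\le M\int|u-v|^2\,d\gamma(u,v).$$

*Proof.* Let $m$ be the density of $\mu$, and let $p_i=f_im$. Let $T$ be the Brenier map from $f_0\mu$ to $f_1\mu$, and put $T_s=(1-s)\mathrm{id}+sT$. By McCann (1997), the image of $f_0\mu$ under $T_s$ has a density $p_s$ satisfying
$$p_s(T_su)\det\big((1-s)I+s\nabla T(u)\big)=p_0(u)$$
for $f_0\mu$-almost every $u$. Here $\nabla T$ is the Alexandrov Hessian of the potential. Concavity of $\log\det$ and of $\log m$ gives
$$p_s(T_su)\le p_0(u)^{1-s}p_1(Tu)^s\le M\,m(u)^{1-s}m(Tu)^s\le M\,m(T_su).$$
Thus $p_s\le Mm$. For locally Lipschitz $h$ with $\|\nabla h\|_2\le1$, the Cauchy–Schwarz inequality yields
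$$\int h(f_1-f_0)\,d\mu=\int_0^1\!\!\int\nabla h(T_su)\cdot(Tu-u)\,f_0\,d\mu\,ds\le\sqrt M\Big(\int|Tu-u|^2f_0\,d\mu\Big)^{1/2}.$$
The quadratic cost of $T$ is at most that of $\gamma$. ∎

The second lemma goes in the other direction. It requires regularity of only one of the two potentials.

**Lemma A.2 (From Densities to Displacements).** Let $q=\nabla\varphi$ satisfy Assumption 2.1. Let $2/3\le g\le4/3$ and $0\le g^\circ\le4/3$ have equal integrals, and let $|q^\circ-q|\le\delta$ on $\mathcal U$. Let $\hat q$ be the Brenier map from $g\mu$ to the image of $g^\circ\mu$ under $q^\circ$. Suppose $\gamma$ has marginals $g^\circ\mu$ and $g\mu$, and $q^\circ(u)=\hat q(v)$ holds $\gamma$-almost everywhere. Then, with $D=\|g-g^\circ\|_*$,
$$\|u-v\|_{L^2(\gamma)}\le\sqrt{6\kappa}\,D+4\delta,\qquad\|\hat q-q\|_2\le3\kappa D+6\sqrt\kappa\,\delta .$$

*Proof.* Define $\mathcal B(v,u)=\varphi(v)-\varphi(u)-q(u)\cdot(v-u)$. Strong convexity and smoothness on $\mathbb R^d$ give the standard inequalities
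$$2\mathcal B(v,u)\ge|v-u|^2,\qquad2\kappa\,\mathcal B(v,u)\ge|q(v)-q(u)|^2 .$$
Put $x=(2\int\mathcal B\,d\gamma)^{1/2}<\infty$ and $\delta_1=\sqrt{4/3}\,\delta$. Then $\|u-v\|_{L^2(\gamma)}\le x$. Since $g\ge2/3$ and $\gamma$ has mass at most $4/3$,
$$\|\hat q-q\|_2\le\sqrt{3/2}\;\|q^\circ(u)-q(v)\|_{L^2(\gamma)}\le\sqrt{3/2}\,(\sqrt\kappa\,x+\delta_1).\tag{3}$$

Write $\hat q=\nabla\hat\varphi$, and take $h=\varphi-\hat\varphi$ as a test function. It is locally Lipschitz on $\mathcal U$, and (3) bounds its gradient. Convexity gives $\hat\varphi(u)-\hat\varphi(v)\ge\hat q(v)\cdot(u-v)$. Therefore, $\gamma$-almost everywhere,
$$h(v)-h(u)\ge\mathcal B(v,u)+(q(u)-q^\circ(u))\cdot(v-u).$$
The left side integrates to $\int h(g-g^\circ)\,d\mu\le D\|\hat q-q\|_2$. With $y=\sqrt{6\kappa}\,D$, inequality (3) and $\kappa\ge1$ give
$$x^2\le(y+2\delta_1)x+y\delta_1 .$$
Hence $x\le y+3\delta_1$. This proves the first bound, and substitution in (3) proves the second. ∎

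Together, the two lemmas control one iteration.

**Lemma A.3 (One-Step Contraction).** Let Assumption 2.1 hold, and let $Q$ be any $\varepsilon$-admissible array with $\varepsilon\le1/4$. For each $a$, suppose that $0\le g_a^\circ\le4/3$, that $|q_a^\circ-q_a|\le\delta$, and that $q_a^\circ$ pushes $g_a^\circ\mu$ onto $Q_{aa}$. Define
$$R=\max_a\Big\|\sum_bc_{ab}(q_b^\circ)g_b^\circ-1\Big\|_*,\qquad D(g)=\max_a\|g_a-g_a^\circ\|_* .$$
If one step of Algorithm 1 takes a feasible $g$ to $g^+$, then
$$D(g^+)\le4\varepsilon\sqrt\kappa\,D(g)+2\delta+R .$$

*Proof.* Let $\hat q_b$ be the maps computed from $g$. Both $q_b^\circ$ and $\hat q_b$ push their source measures onto $Q_{bb}$. Let $\gamma_b$ couple $u\sim g_b^\circ\mu$ and $v\sim g_b\mu$ independently, given the common value $q_b^\circ(u)=\hat q_b(v)$.

Fix $a\ne b$. Weight $\gamma_b$ by the positive part $c_{ab}^+$, evaluated at this common value. The result couples $c_{ab}^+(q_b^\circ)g_b^\circ\mu$ with $c_{ab}^+(\hat q_b)g_b\mu$, and both densities are at most $4\varepsilon_{ab}/3$. The same holds for the negative part. Apply Lemma A.1 to each part, and use $c_{ab}^++c_{ab}^-\le\varepsilon_{ab}$ and Lemma A.2:
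$$\big\|c_{ab}(q_b^\circ)g_b^\circ-c_{ab}(\hat q_b)g_b\big\|_*\le\sqrt{8/3}\,\varepsilon_{ab}\|u-v\|_{L^2(\gamma_b)}\le\varepsilon_{ab}\big(4\sqrt\kappa\,D(g)+8\delta\big).$$
The claim now follows from the identity
$$g_a^+-g_a^\circ=\Big[1-\sum_bc_{ab}(q_b^\circ)g_b^\circ\Big]+\sum_{b\ne a}\big[c_{ab}(q_b^\circ)g_b^\circ-c_{ab}(\hat q_b)g_b\big].\qquad∎$$

### A.3 Proof of Theorem 4.1

Take $g_a^\circ=\omega_{aa}$ and $q_a^\circ=q_a$. By Lemma 3.1 for the true model, Lemma A.3 applies with $\delta=R=0$.

For (i), Lemma 3.1 shows that any competing model gives a feasible fixed point $g$ of the iteration. Thus $D(g)\le\rho D(g)$. Since $D(g)$ is finite, it is zero. Lemma A.2 then gives $q'_a=q_a$.

For (ii), $g_a^{(0)}$ is the mean of $\omega_{aa}$, which takes values in $[2/3,4/3]$. Hence $D(g^{(0)})\le\sqrt{C_\mu}/3$, and so $D(g^{(t)})\le\rho^t\sqrt{C_\mu}/3$. The second bound in Lemma A.2 finishes the proof. ∎

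## B Proof of Theorem 4.2

We work first on $\Omega=(0,\pi)^2$, with coordinates $(x,y)$. The treatment probabilities will oscillate in two disjoint rectangles. The lower rectangle turns a perturbation of $q_0$ into a perturbation of $q_1$, and the upper one turns it back. We tune the gain of this loop to exactly one.

### B.1 The equations

Fix nonzero, nonnegative functions $\zeta_-\in C_c^\infty(0,1)$ and $\zeta_+\in C_c^\infty(2,3)$. Define
$$\zeta(y)=\frac{\zeta_+(y)\sinh(\pi-y)}{2\sinh\pi},\qquad\Lambda f(x)=\int_0^\pi\zeta_-(y)\cosh(y)\,\partial_xf(x,y)\,dy .$$
For $k\ge1$, the Neumann Green function of $k^2-\partial_y^2$ on $(0,\pi)$ is
$$\frac{\cosh(ky)\cosh(k(\pi-y'))}{k\sinh k\pi}\qquad(y\le y').\tag{4}$$
Suppose $\Delta f=S(x)\zeta'(y)$ in $\Omega$ with Neumann boundary conditions. Expanding in $\cos kx$, using (4), and integrating by parts in $y'$ gives
$$\Lambda f(x)=\int_0^\pi\Gamma(x,x')S(x')\,dx',\qquad\Gamma(x,x')=\frac2\pi\sum_{k\ge1}k\,m_k\sin kx\cos kx',\tag{5}$$
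where
$$m_k=\frac1{\sinh k\pi}\int\zeta_-(y)\cosh y\cosh ky\,dy\int\zeta(y')\sinh(k(\pi-y'))\,dy' .$$

We have $0<m_k\le Ce^{-k}$, so $\Gamma$ is continuous. The function $\Gamma(x,x)=\pi^{-1}\sum_kkm_k\sin2kx$ has mean zero and is not identically zero. We can therefore choose $x_0\in(0,\pi)$ with $\Gamma_0:=\Gamma(x_0,x_0)>0$. Next choose a compact interval $J\subset(0,\pi)$ around $x_0$, and a smooth function $\chi$ supported in $J$, such that
$$|\Gamma-\Gamma_0|\le\Gamma_0/100\ \text{ on }J\times J,\qquad\int\chi^2=1/\Gamma_0 .\tag{6}$$
These objects are now fixed. In this appendix, $C$ denotes constants depending only on them.

For a large integer $N$ and $\theta\in[1/2,2]$, put $\eta=N^{-1/2}$ and
$$\alpha=\theta\eta\,\chi(x)\zeta_+(y)\cos Nx,\qquad\beta=\eta\,\chi(x)\zeta_-(y)\sin Nx,$$
$$\Pi=(\Pi_{za})=\begin{pmatrix}1-\alpha&\alpha\\\beta&1-\beta\end{pmatrix},\qquad G_0=I,\qquad G_1=\mathrm{diag}(N^{-2},1).$$
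Some entries of $\Pi$ are negative, which is corrected in §B.4.

Extend functions on $\Omega$ to be even and $2\pi$-periodic in each variable. Let $\mathcal H^k$ be the space of such functions with mean zero and $k$ square-integrable derivatives.

For small $\psi=(\psi_0,\psi_1)\in(\mathcal H^6)^2$, let $T_a=\mathrm{id}+G_a\nabla\psi_a$. This is a $C^3$ diffeomorphism of the torus. Since $G_a$ is diagonal, $T_a$ commutes with the coordinate reflections and maps $\Omega$ onto itself. Define
$$F_z(\theta,\psi)=\sum_{a=0}^1(\Pi_{za}\circ T_a)\det\nabla T_a-1,\qquad z=0,1 .$$
Each $F_z$ is even, and it has mean zero by a change of variables. It is a smooth function of $(\theta,x,y,\nabla\psi,\nabla^2\psi)$, so $F$ is a smooth map into $(\mathcal H^4)^2$. Also $F(\theta,0)=0$. We seek a zero of $F$ with $\psi_0\ne0$.

### B.2 The linearized equations

The derivative of $F$ in $\psi$ at zero is
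$$(L_\theta\psi)_z=\sum_a\mathrm{div}(\Pi_{za}G_a\nabla\psi_a).$$
Let $\ell(\psi)=\Lambda\psi_0(x_0)$ and $e=(\chi^2(x)\zeta'(y),\,0)\in(\mathcal H^4)^2$.

**Lemma B.1 (Loop Gain).** For all sufficiently large $N$ and all $\theta\in[1/2,2]$, every nonzero solution $(\psi,\sigma)\in(\mathcal H^6)^2\times\mathbb R$ of
$$L_\theta\psi+\theta\ell(\psi)\,e=\sigma e\tag{7}$$
satisfies $|\ell(\psi)-\sigma|<|\sigma|/4$.

*Proof.* Unmarked norms in this proof are those of $L^2(\Omega)$. Write $e_y=(0,1)$. For every $v\in H^1(\Omega)$, equation (7) gives
$$\int\nabla v\cdot\big[(1-\alpha)\nabla\psi_0+\alpha G_1\nabla\psi_1+(\theta\ell(\psi)-\sigma)\chi^2\zeta\,e_y\big]=0,\tag{8}$$
$$\int\nabla v\cdot\big[\beta\nabla\psi_0+(1-\beta)G_1\nabla\psi_1\big]=0 .\tag{9}$$
In particular, $\psi_0$ is harmonic in $\Omega\cap\{y<2\}$. Let $m$ be its $C^2$ norm on the compact set $J\times\mathrm{supp}\,\zeta_-$.

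*Step 1: approximating $\psi_1$.* For each $x$, solve
$$B-B_{yy}=\chi\zeta_-\,\partial_x\psi_0$$
with Neumann conditions in $y$. By (4), the functions $B,B_x,B_y,B_{xy}$ are bounded by $Cm$. Moreover,
$$\chi\zeta_+B_y=-2\chi^2\zeta\,\Lambda\psi_0 .\tag{10}$$
Put $\bar\psi=\eta NB\cos Nx$ and $\Sigma=\eta B_y\sin Nx$. Direct differentiation gives
$$\beta\nabla\psi_0+G_1\nabla\bar\psi=(-\Sigma_y,\Sigma_x)+E,$$
where
$$E=\Big(\frac\eta NB_x\cos Nx,\ \ \beta\,\partial_y\psi_0-\eta B_{xy}\sin Nx\Big).$$
The function $\Sigma$ vanishes on $\partial\Omega$, so $(-\Sigma_y,\Sigma_x)$ is orthogonal to all gradients. We also have
$$\|G_1^{-1/2}E\|\le C\eta m,\qquad\|\beta G_1^{1/2}\nabla\bar\psi\|\le C\eta^2Nm=Cm .$$
Taking $v=\psi_1-\bar\psi$ in (9) gives
$$\int(1-\beta)\nabla v\cdot G_1\nabla v=\int\nabla v\cdot(\beta G_1\nabla\bar\psi-E).$$
For large $N$ we have $|\alpha|,|\beta|\le1/4$. It follows that $\|G_1^{1/2}\nabla v\|\le Cm$, and hence $\|\alpha G_1\nabla v\|\le C\eta m$.

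The first coordinate of $\alpha G_1\nabla\bar\psi$ is $O(\eta^2m)$. The second is $\theta\chi\zeta_+B_y\cos^2Nx$. By (10),
$$\big\|\alpha G_1\nabla\psi_1+2\theta\chi^2\zeta\,(\Lambda\psi_0)\cos^2(Nx)\,e_y\big\|\le C\eta m .\tag{11}$$
Taking $v=\psi_0$ in (8) now yields
$$\|\nabla\psi_0\|\le C(m+|\sigma|).\tag{12}$$

*Step 2: passing to a limit.* Suppose the lemma fails along a sequence $N\to\infty$. If $(\psi_0,\sigma)=0$, then (9) forces $\psi_1=0$. We may therefore normalize the offending solutions so that $\|\nabla\psi_0\|+|\sigma|=1$.

Pass to a subsequence along which $\theta$ and $\sigma$ converge and $\psi_0$ converges weakly in $H^1$. By harmonicity, $\psi_0$ also converges in $C^2$ on $J\times\mathrm{supp}\,\zeta_-$. Denote the limits by $\theta,\sigma,f$.

By (12) and the normalization, $(f,\sigma)\ne0$. Since the lemma fails along the sequence,
$$|\Lambda f(x_0)-\sigma|\ge|\sigma|/4 .\tag{13}$$
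The functions $\cos^2Nx$ converge weakly to $1/2$. Thus (8) and (11) show that $f$ solves the Neumann problem
$$\Delta f=\chi^2(x)\zeta'(y)\big[\theta(\Lambda f(x)-\Lambda f(x_0))+\sigma\big].\tag{14}$$

*Step 3: solving the limit.* Let $r=\sup_J|\Lambda f-\Lambda f(x_0)|$. By (5), (6) and (14),
$$r\le0.02\,(2r+|\sigma|),\qquad|\Lambda f(x_0)-\sigma|\le0.01|\sigma|+2.02\,r .$$
Hence $r\le|\sigma|/48$ and $|\Lambda f(x_0)-\sigma|\le|\sigma|/10$. Together with (13), this forces $\sigma=0$, and then $r=0$. The right side of (14) vanishes, so $f$ is constant. It has mean zero, so $(f,\sigma)=0$, a contradiction. ∎

### B.3 An exact nonlinear solution

Fix $N$ large enough for Lemma B.1, with $|\alpha|,|\beta|\le1/4$. Up to first-order terms, $L_\theta\psi$ is the invertible matrix $\Pi$ applied to $(\Delta\psi_0,\ \mathrm{div}\,G_1\nabla\psi_1)$. Therefore
$$\|\psi\|_{H^6}\le C_N(\|L_\theta\psi\|_{H^4}+\|\psi\|_{H^5}),$$
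and $L_\theta$ is semi-Fredholm.

The same holds along the path that scales $(\alpha,\beta)$ to zero, at whose end the operator is an isomorphism. By homotopy invariance, $L_\theta$ has index zero. So does its rank-one perturbation $\psi\mapsto L_\theta\psi+\theta\ell(\psi)e$. Lemma B.1 with $\sigma=0$ shows that this perturbation is injective, and hence invertible.

Apply the implicit function theorem to
$$F(\theta,\psi)+(\theta\ell(\psi)-s)\,e=0 .$$
By compactness and local uniqueness, it gives a $C^1$ solution $\psi(\theta,s)$ for $\theta\in[1/2,2]$ and small $|s|$, with $\psi(\theta,0)=0$. The derivative $\partial_s\psi(\theta,0)$ solves (7) with $\sigma=1$. By Lemma B.1,
$$\lim_{s\to0}\frac{\theta\,\ell(\psi(\theta,s))}{s}\in\Big(\frac{3\theta}4,\frac{5\theta}4\Big).$$

For every small $s>0$, the ratio is therefore below one at $\theta=1/2$ and above one at $\theta=2$. At some intermediate $\theta$ it equals one. There we have
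$$F(\theta,\psi)=0,\qquad\ell(\psi)=s/\theta\ne0 .$$
Thus $\psi_0\ne0$, and $\|\psi\|_{H^6}=O(s)$ is as small as we wish.

### B.4 The two models

*Positive probabilities.* Choose a universal $C_0$ with $|\alpha|,|\beta|\le C_0\eta$, and let $\tau=2C_0\eta$. Replace $\Pi$ by
$$\begin{pmatrix}1-\tau&\tau\\\tau&1-\tau\end{pmatrix}\Pi .$$
The equations $F=0$ are preserved. For large $N$ the new matrix is stochastic, with off-diagonal entries in $[C_0\eta,3C_0\eta]$.

*Equal condition numbers.* Take $M=\lfloor\sqrt\kappa/2\rfloor$, $N=M^2$ and $P=\mathrm{diag}(1,M)$. Replace $\Pi$, $\psi_a$ and $G_a$ by $\Pi\circ P$, $\psi_a\circ P$ and $P^{-1}G_aP^{-1}$. Then $T_a$ becomes $P^{-1}T_aP$, so $F=0$ still holds. Since $M$ is an integer, $T_a$ still maps $\Omega$ onto itself. Now $G_0^{-1}=\mathrm{diag}(1,M^2)$ and $G_1^{-1}=M^2\,\mathrm{diag}(M^2,1)$.

*The models.* Let $Z$ be a fair coin, and set $\lambda_0=2$ and $\lambda_1=2/M^2$. The first model has
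$$q_a(u)=\lambda_aG_a^{-1}u,\qquad\mathbb P(A=a\mid U=u,Z=z)=\Pi_{za}(u).$$
The second has
$$q'_a=q_a\circ T_a=q_a+\lambda_a\nabla\psi_a,\qquad\mathbb P(A=a\mid U'=u,Z=z)=\Pi_{za}(T_au)\det\nabla T_a(u).$$
The latter probabilities are positive, and they sum to one because $F=0$.

The Jacobians of the $q_a$ have eigenvalues $2$ and $2M^2$. For small $s$, both models therefore satisfy Assumption 2.1 and have noncompliance at most $4C_0/M$. This proves (i) and (ii).

Given $Z=z$ and restricted to $\{A=a\}$, the law of $T_a(U')$ in the second model equals that of $U$ in the first, by a change of variables. This proves (iii).

The maps $q_0$ and $q'_0$ are distinct Brenier maps with the same source, so the laws of $Y(0)$ differ. If the counterfactual maps agreed, we would have $T_0=T_1$. Then $F=0$ would give $\det\nabla T_0=1$, and the laws of $Y(0)$ would agree. This proves (iv).

Finally, pass to the unit square by replacing each map $q$ with $u\mapsto q(\pi u)/\pi$ and evaluating the treatment probabilities at $\pi u$. For $d>2$, append coordinates that do not affect treatment and on which every map acts as multiplication by $2$. ∎

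## C Proof of Theorem 4.3

### C.1 Upper bound

Here $c,C$ depend only on the parameters listed in the theorem. We may assume $\delta\le1$, since all losses are at most $4W^2$. Put $\rho'=(1+\rho)/2$ and $\varepsilon'=\rho'/(4\sqrt\kappa)$, so that $\varepsilon<\varepsilon'<1/4$.

*Step 1: the cells.* By Lemma 3.1, $\mathbb P(A=b\mid U)\ge\omega_{bb}(U)/W\ge2/(3W)$. Divide $\mathcal U$ into cubes of diameter at most $\delta/\kappa$ and volume at least $c\delta^d$. Except with probability $C\delta^{-d}e^{-cn\delta^d}$, every cube contains a first-sample rank from every treatment. Condition on such a first sample.

Then $q_b^\circ:=p_b\circ q_b$ satisfies $|q_b^\circ-q_b|\le2\delta$. Let $B_{bj}=\{u\in\mathcal U:q_b^\circ(u)=j\}$. Strong convexity gives $\mathrm{diam}\,B_{bj}\le4\delta$. The cell contains every point of $\mathcal U$ at distance less than $\delta/(2\kappa)$ from $q_b^{-1}(j)$, so $\mu(B_{bj})\ge c\delta^d$.

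*Step 2: admissibility.* Fix a small $\tau>0$. The variable $w_a(Z)\mathbf 1\{A=b,\ U\in B_{bj}\}$ is bounded by $W$ and has variance at most $W^2\mu(B_{bj})$. By Bernstein's inequality, except with probability $2K^2ne^{-c\tau^2n\delta^d}$, the second sample satisfies, for all $a,b,j$,
$$\Big|\frac1n\sum_iw_a(Z_i)\mathbf 1\{A_i=b,\ U_i\in B_{bj}\}-\int_{B_{bj}}\omega_{ab}\,d\mu\Big|\le\tau\mu(B_{bj}).$$
Let $\mathcal E$ be the intersection of this event with the event in Step 1. For $L$ large enough, $\mathbb P(\mathcal E^c)\le1/n$.

Summing over $b$ and $j$ shows that $|n^{-1}\sum_iw_a(Z_i)-1|\le K\tau$ on $\mathcal E$. Hence $\widehat Q_{ab}(\{j\})/\mu(B_{bj})$ is within $C\tau$ of $\bar\omega_{ab}$, the average of $\omega_{ab}$ over $B_{bj}$. By Lemma 3.1,
$$|\bar\omega_{ab}|\le\varepsilon_{ab}\bar\omega_{bb}\quad(a\ne b),\qquad\frac23\le\bar\omega_{bb}\le\frac1{1-\varepsilon}<\frac43 .$$
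For $\tau$ small enough, $\widehat Q$ is therefore $\varepsilon'$-admissible on $\mathcal E$. Moreover, the function $g_b^\circ$ that equals $\widehat Q_{bb}(\{j\})/\mu(B_{bj})$ on $B_{bj}$ takes values in $[1/2,4/3]$. Thus Lemma A.3 applies to $(\widehat Q,g^\circ,q^\circ)$, with $2\delta$ in place of $\delta$.

*Step 3: the residual.* Let $k_i$ be the uniform probability density on the cell $B_{A_ij}$ containing $U_i$. For a fixed $a$, put $\xi_i=w_a(Z_i)(k_i-1)$. The function whose norm defines $R$ in Lemma A.3 is
$$\frac{n^{-1}\sum_i\xi_i}{n^{-1}\sum_iw_a(Z_i)},$$
and its denominator is at least $1/2$ on $\mathcal E$.

Given the first sample, $\mathbb E\xi_i=\sum_b(\bar\omega_{ab}-\omega_{ab})$. Averaging within cells moves mass by at most $4\delta$. Lemma A.1, applied to the positive and negative parts of each $\omega_{ab}$, gives $\|\mathbb E\xi_i\|_*\le C\delta$.

On the cube, $\|\cdot\|_*$ is the Hilbert norm
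$$\|f\|_*^2=\sum_{l\in\mathbb Z_{\ge0}^d\setminus\{0\}}\frac{\langle f,e_l\rangle^2}{\pi^2|l|^2},$$
where $(e_l)$ is the orthonormal cosine basis. We have $\langle k_i,e_l\rangle^2\le2^d$ and $\sum_l\langle k_i,e_l\rangle^2\le C\delta^{-d}$. Splitting the sum at $|l|=1/\delta$ gives
$$\|k_i-1\|_*^2\le C\delta^{2-d}\log(2/\delta).$$
By independence, the variance of $n^{-1}\sum_i\xi_i$ in this norm is at most $Cn^{-1}\delta^{2-d}\log(2/\delta)\le C\delta^2$. Hence $\mathbb E[R^2\mathbf 1_{\mathcal E}]\le C\delta^2$.

*Step 4: conclusion.* The Poincaré inequality gives $D(g^{(0)})\le C$. Iterating Lemma A.3 on $\mathcal E$ yields
$$D(g^{(t)})\le C(\rho')^t+\frac{4\delta+R}{1-\rho'} .$$
By Lemma A.2, both $\|\hat q_a-q_a\|_2^2$ and $\|u-v\|_{L^2(\gamma_b)}^2$ are at most $C((\rho')^{2t}+\delta^2+R^2)$. Here $\gamma_b$ is the coupling from the proof of Lemma A.3 at iteration $t$.

For a new unit, the law of $(U,V)$ restricted to $\{A=b\}$ is at most $2\gamma_b$, because $g_b^\circ\ge1/2$. The second marginal of $\gamma_b$ is at most $\frac43\mu$. The inequality
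$$|\widehat Y(a)-Y(a)|\le|\hat q_a(V)-q_a(V)|+\kappa|V-U|$$
therefore gives the same bound for the counterfactual error. Taking expectations proves (i), since $\mathcal E^c$ contributes at most $C/n$. ∎

### C.2 Lower bound

Let $m=\lceil(4n)^{1/d}\rceil$, and divide $\mathcal U$ into $m^d$ equal cubes with lower corners $u_j$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$. For signs $\sigma_j\in\{\pm1\}$, let every treatment have the potential
$$\varphi_\sigma(u)=\frac{1+\kappa}4|u|^2+c\,m^{-2}\sum_j\sigma_j\,\chi(m(u-u_j)).$$
For small $c=c(d,\kappa)>0$, Assumption 2.1 holds and $|\nabla\varphi_\sigma|\le\kappa\sqrt d$ on $\mathcal U$.

Flipping $\sigma_j$ changes the map only on cube $j$, and by $c'm^{-2-d}$ in squared $L^2$ norm. Couple the two experiments through the same ranks and treatments. The $2n$ observations then agree with probability at least $1-2n/m^d\ge1/2$. Assouad's lemma gives a risk of at least $c''m^d\cdot m^{-2-d}$, which is of order $n^{-2/d}$. ∎
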